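# THE WORST-CASE ERROR OF BAYESIAN SOCIAL LEARNING IN NETWORKS WITH NON-PRUDENT AGENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study agents that choose among $K$ hypotheses one after another. With a known probability $\xi$, an agent is non-prudent and uses its private observation alone. Otherwise it is Bayesian and also uses the decisions of its neighbors. Likelihood ratios are bounded, and each hypothesis is sometimes the unique best explanation of an observation. The neighborhoods are independent random sets, required only to give late agents at least $m$ late neighbors.

We prove that the largest long-run error probability of a prudent agent over all such networks is bounded above and below by exponentials in $\xi m$. Hence it vanishes exactly when $\xi m\to\infty$, and the best $\xi$ gives a worst-case overall error of order $(\log m)/m$. For two hypotheses, and for a class of models with more, we find the exact exponent when $\xi\to0$ and $\xi m/\log m\to\infty$. It is a Kullback–Leibler divergence between Poisson laws. If the worst case also ranges over side information held by finitely many agents, this exponent is exact whenever $\xi\to0$ and $\xi m\to\infty$, and it yields the constant in front of $(\log m)/m$.

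***Index Terms***— social learning, Bayesian learning, non-prudent agents, herding, error exponents

## 1. INTRODUCTION

Bayesian agents with observations of bounded strength can herd on a wrong hypothesis [2, 3, 4]. Wang and Djurić [1] studied a remedy in which each agent, with probability $\xi$ and without the knowledge of the others, disregards the earlier decisions. They pointed out a trade-off: these non-prudent agents help their successors, but they often err themselves. In their system, every agent sees the entire history. In this paper, we quantify the trade-off when an agent can count on seeing only $m$ decisions and the network is otherwise arbitrary.

Most work on such agents also assumes that the entire history is visible. Bohren [5] considers agents that misjudge $\xi$. For binary symmetric observations, Peres, Rácz, Sly and Stuhl [6] optimize a time-varying $\xi$ and obtain an error of order $1/n$ for the $n$th agent, with the exact constant. These analyses follow a public belief, which a general network does not have.

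On general networks, the main tool is the improvement principle of [7, 8], extended to many hypotheses in [9]. An agent imitates a neighbor and then gains from its own observation. With bounded likelihood ratios, that gain can be zero. Learning can still result from diverse preferences in suitable dense networks [11], or from specially designed topologies [12, 13]. Closest to our upper bound is the corrected imitation of Zhao [10], which removes noise from the records of past decisions and then uses unbounded beliefs, or their analogue for many hypotheses, to improve. These results do not give the error that a finite number of neighbors guarantees.

Two difficulties arise in our problem. First, the neighbors of an agent may be strongly dependent through decisions that the agent cannot see. Second, a prudent dissenter looks like a non-prudent one, so prudent agents can conceal the evidence that non-prudent agents supply. We overcome both with a counting rule that contracts the error on every network. We then construct networks in which Bayesian agents sustain wrong herds forever with matching probability. The constructions use sampling from generations, as in [7], and a form of confounding related in spirit to that of [4].

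Section 2 gives the model, and Section 3 the decision rules. The results are stated in Section 4 and evaluated for an example in Section 5. Section 6 concludes, and the appendix contains the proofs.

## 2. PROBLEM STATEMENT

The index $\theta$ of the true hypothesis is uniform on $\mathcal A=\{1,\dots,K\}$, where $K\ge2$. Given $\theta$, the agents $A_1,A_2,\dots$ receive independent observations $y_n$ with density $\phi_\theta$. We assume throughout that:

- **(A1)** There is a finite $\Lambda$ such that $\phi_k\le\Lambda\phi_l$ for all $k,l$.
- **(A2)** Each $k\in\mathcal A$ is the unique maximizer of $l\mapsto\phi_l(y_n)$ with positive probability.

Ties are always resolved in favor of the smallest index. The non-prudent decision is $z_n=\arg\max_k\phi_k(y_n)$. Write $\psi_k(i)=P(z_n=i\mid\theta=k)$ and $e_0=P(z_n\ne\theta)$. By (A1) and (A2),
$$\sigma=\min_{k,i}\psi_k(i)>0,\qquad \gamma=\min_{k\ne i}\,[\psi_i(i)-\psi_k(i)]>0 .$$

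Agent $A_n$ sees a set $B_n\subseteq\{1,\dots,n-1\}$ and the decisions $\alpha_j$, $j\in B_n$. It is non-prudent if $I_n=1$, where $P(I_n=1)=\xi\in(0,1)$. All the $B_n$ and $I_n$ are independent of one another, of $\theta$ and of the observations. Their laws are common knowledge, and their realizations are private. A *network* is a sequence of laws for the $B_n$. It has *degree at least $m$* if
$$\lim_{n\to\infty}P\big(|B_n\cap(T,\infty)|\ge m\big)=1\quad\text{for every }T. \tag{1}$$
For $m=1$, this is the expanding observations condition of [8].

Let $\hat\alpha_n$ be the decision that $A_n$ makes if it is prudent, and let $e_n=P(\hat\alpha_n\ne\theta)$. We study the worst-case long-run error
$$E(m,\xi)=\sup\ \limsup_{n\to\infty}e_n ,$$
where the supremum is over networks of degree at least $m$.

We also consider a guarantee that is robust to how the process starts. Suppose that finitely many agents receive additional finite-valued messages. The messages have an arbitrary, commonly known joint law with $\theta$. Given $\theta$, they are independent of the observations, the $I_n$ and the $B_n$. Taking the supremum over this *side information* as well defines $E^+(m,\xi)\ge E(m,\xi)$.

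The overall error of $A_n$ is $(1-\xi)e_n+\xi e_0$. The best guarantee available from the choice of $\xi$ is therefore
$$R(m)=\inf_{0<\xi<1}\big[(1-\xi)E(m,\xi)+\xi e_0\big],$$
and $R^+(m)$ is defined in the same way from $E^+$. We write
$$S=\xi m$$
for the expected number of non-prudent agents among $m$ neighbors.

## 3. THE BAYESIAN LEARNING AND A COUNTING RULE

A prudent agent that sees the decisions $w$ in the neighborhood $B$ chooses
$$\hat\alpha_n=\arg\max_k\ \phi_k(y_n)\,P\big((\alpha_j)_{j\in B}=w\mid\theta=k\big), \tag{2}$$
with its side information, if any, included in $w$. We use two properties of (2). No other rule based on the same information has a smaller error probability. Also, if $w$ is more than $\Lambda$ times as likely under $a$ as under every other hypothesis, the agent chooses $a$ regardless of $y_n$.

We compare (2) with a rule that needs no knowledge of the network. Let $\delta_k$ be the point mass at $k$, and let
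$$q_k=(1-\xi)\delta_k+\xi\psi_k$$
be the law of a decision in a correct herd on $k$. Fix $0<\varepsilon\le\gamma/4$. The agent takes its $m$ most recent neighbors. The oldest $m_0=\lceil\varepsilon m\rceil$ of them form the *head*, and the other $m_1=m-m_0$ form the *tail*. Suppose that $m_1\ge1$, and set
$$s=\xi m_1,\qquad M=m_1-s+\varepsilon s,\qquad u_i=s\,(\psi_i(i)-2\varepsilon).$$

1. Choose as *anchor* an index $a$ for which $q_a$ is closest, in the maximum norm, to the empirical distribution of the head.
2. For $i\ne a$, let $N_i$ count the decisions for $i$ in the tail. Put $x_i=(N_i-u_i)_+$ and $X=\sum_{i\ne a}x_i$.
3. Decide $i\ne a$ with probability $x_i/\max(M,X)$, and decide $a$ otherwise.

The threshold $u_i$ lies just below the expected number of non-prudent decisions for $i$ when $i$ is true. Thus dissent from a correct herd is almost always discarded, while a small part of the dissent from a wrong herd is followed.

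## 4. THE ANALYSIS

Our first result holds for all values of $m$ and $\xi$.

**Theorem 1** *Under (A1) and (A2), there are constants $c,C>0$, depending only on $\phi_1,\dots,\phi_K$, such that for all $m\ge1$ and $0<\xi<1$,*
$$c\,e^{-C\xi m}\le E(m,\xi)\le E^+(m,\xi)\le C\,e^{-c\xi m}.$$

*Proof:* See Sections 7.1 and 7.4. □

In particular, the worst-case error tends to zero if and only if $\xi m\to\infty$. If $\xi m$ stays bounded, some network retains a fixed error forever, although infinitely many non-prudent agents act in it.

To identify the exponent, let $h(x,y)=x\log(x/y)-x+y$. This is the Kullback–Leibler divergence between Poisson laws with means $x$ and $y$. Define
$$\underline D=\min_{a\ne b}h\big(\psi_b(b),\psi_a(b)\big),\qquad \overline D=\min_{a\ne b}\sum_{i\ne a}h\big(\psi_b(i),\psi_a(i)\big).$$
The two constants have a common value $D$ if
$$\text{for each } i,\quad \psi_k(i)\text{ has the same value } r_i \text{ for all }k\ne i. \tag{3}$$
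Condition (3) always holds for $K=2$. It also holds for $K$-ary symmetric observations.

**Theorem 2** *Assume (A1) and (A2), and let $\xi\to0$ and $S=\xi m\to\infty$.*

*(a) We have $E(m,\xi)\le E^+(m,\xi)\le e^{-(\underline D-o(1))S}$.*

*(b) If $S/\log m\to\infty$, then $E(m,\xi)\ge e^{-(\overline D+o(1))S}$. If (3) also holds, then $E(m,\xi)=e^{-(D+o(1))S}$.*

*(c) If (3) holds, then $E^+(m,\xi)=e^{-(D+o(1))S}$, however slowly $S$ grows.*

*Proof:* See Sections 7.1, 7.3 and 7.5. □

The exponent has a simple meaning. Under (3), the typical dissent from the least detectable wrong herd has a likelihood ratio of about $e^{DS}$. This outweighs the prior odds only when wrong herds have probability above $e^{-DS}$.

When $S$ is of order $\log m$ or less, this explanation is incomplete. Some prudent agents see atypically strong dissent and join it, and they may be numerous enough to overturn the herd. Our constructions prevent this with several communities that occasionally sample one another. Strong dissent then usually means that one's own community is right and the others are wrong, so a Bayesian agent does not follow it.

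**Corollary 1** *Under (A1) and (A2), both $R(m)$ and $R^+(m)$ are of order $(\log m)/m$ as $m\to\infty$. If (3) holds, then*
$$R^+(m)=\Big(\frac{e_0}{D}+o(1)\Big)\frac{\log m}{m}.$$

*Proof:* Assume (3) and fix $\eta\in(0,1)$. For $\xi=(1+\eta)(\log m)/(Dm)$, Theorem 2(a) gives $E^+=o(1/m)$. This proves the upper bound.

If $\xi\ge(1-\eta)(\log m)/(Dm)$, the term $\xi e_0$ gives the lower bound. For a sequence of smaller values of $\xi$, pass to a subsequence on which $S$ is bounded or tends to infinity. Theorem 1 or Theorem 2(c) then gives $E^+\ge m^{-1+\eta/2}$ for large $m$, which exceeds the claimed value. Now let $\eta\to0$. The same argument with the constants of Theorem 1 proves the first assertion. □

## 5. A NUMERICAL ILLUSTRATION

Let $K=2$, and let a binary observation be correct with probability $p>1/2$. Then $e_0=1-p$ and $D=p\log\frac p{1-p}-(2p-1)$. The table is computed from these formulas. Its last column is the Chernoff information between Poisson laws with means $p$ and $1-p$, which governs the complete network in [6].

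| $p$ | $D$ | $e_0/D$ | Chernoff information |
|---|---|---|---|
| 0.6 | 0.0433 | 9.24 | 0.0101 |
| 2/3 | 0.1288 | 2.59 | 0.0287 |
| 0.75 | 0.3240 | 0.77 | 0.0675 |

In these examples, $D$ is more than four times the Chernoff information. In the complete network, the observed decisions must both form the herd and test it. Under (1), an agent inherits a herd formed by earlier agents, and its $m$ neighbors provide a fresh test.

## 6. CONCLUSIONS

Under (A1) and (A2), the protection that non-prudent agents give on an arbitrary network is governed by $\xi m$, and the best choice of $\xi$ has a worst-case overall error of order $(\log m)/m$. Under (3), we obtained the exact exponent in the regimes of Theorem 2.

Three questions remain open. We have not determined the exponent when $\underline D<\overline D$. Without side information, our bounds for $\xi m=O(\log m)$ match only up to a constant factor in the exponent. Finally, our lower bounds for small $\xi$ use random neighborhoods, and we have not determined the worst case among deterministic networks.

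## 7. APPENDIX

Constants may depend on $\phi_1,\dots,\phi_K$. "Small $\xi$" means that $\xi$ is below a threshold that depends on these densities and on the constants already fixed. We write $\ell=\log(1/\xi)$. A binomial variable $Z$ with mean at most $\mu$ satisfies
$$P(Z\ge x)\le(e\mu/x)^x,\qquad x\ge\mu. \tag{4}$$

### 7.1. The upper bounds

Let $D_\varepsilon=\min_{a\ne b}h(\psi_b(b)-2\varepsilon,\psi_a(b))$. It is positive and tends to $\underline D$ as $\varepsilon\to0$.

**Lemma 1** *Apply the counting rule to $m$ fixed agents, each with $e_j\le\bar e$. Its error probability $e'$ satisfies*
$$Me'\le(m_1-s)\bar e+\frac{Ke^{-sD_\varepsilon}}{\log(1+\gamma/2)}+\frac1{4\varepsilon}\Big(\frac{4\bar e}{\gamma}+2Ke^{-\gamma^2m_0/8}\Big).$$

*Proof:* Let $V$ count the agents in the tail that are prudent and wrong. Let $Z_i$ count those that are non-prudent and decide $i$. Put
$$Y=\sum_{i\ne\theta}(Z_i-u_i)_+,\qquad Y'=\Big(\sum_{i\ne\theta}Z_i-s(1-\psi_\theta(\theta))-\varepsilon s\Big)_+ .$$
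Let $\pi$ be the probability that the rule errs, given $\theta$ and the observed decisions. We claim that
$$M\pi\le V+Y+\mathbf 1\{a\ne\theta\}\,Y'. \tag{5}$$

If $a=\theta$ or $X\ge M$, every wrong decision of the rule lies outside $\{a,\theta\}$. Hence $M\pi\le\sum_{i\ne a,\theta}x_i\le V+Y$. In the remaining case, $M\pi=M-x_\theta\le M-N_\theta+u_\theta$. Substituting $N_\theta=m_1-V-\sum_{i\ne\theta}Z_i$ bounds this by $V+Y'$. This proves (5).

We now take expectations. Since $I_j$ is independent of $(\theta,\hat\alpha_j)$, we have $\mathbb EV\le(m_1-s)\bar e$.

Given $\theta$, the variable $Z_i$ is binomial with mean $\mu=s\psi_\theta(i)$. For $i\ne\theta$, take $\omega=\log(u_i/\mu)\ge\log(1+\gamma/2)$. Then
$$\mathbb E[(Z_i-u_i)_+\mid\theta]\le\omega^{-1}\mathbb E[e^{\omega(Z_i-u_i)}\mid\theta]\le\omega^{-1}e^{-h(u_i,\mu)}\le\omega^{-1}e^{-sD_\varepsilon}.$$
This bounds $\mathbb EY$.

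Given $\theta$, the sum $\sum_{i\ne\theta}Z_i$ has mean $s(1-\psi_\theta(\theta))$ and variance at most $s$. The inequality $(x-t)_+\le x^2/(4t)$ gives $\mathbb E[Y'\mid\theta]\le1/(4\varepsilon)$. Moreover, $Y'$ depends only on $\theta$ and the pairs $(I_j,z_j)$ in the tail. Because the head acts before the tail, $Y'$ and the anchor are independent given $\theta$.

It remains to bound $P(a\ne\theta)$. Distinct $q_k$ are at distance at least $\gamma$, so a wrong anchor requires the empirical distribution of the head to be at least $\gamma/2$ away from $q_\theta$. Replace each prudent decision in the head by $\theta$. This moves the empirical distribution by at most the fraction of head agents with $\hat\alpha_j\ne\theta$. Given $\theta$, the modified decisions are independent with law $q_\theta$. The inequalities of Markov and Hoeffding, each applied at distance $\gamma/4$, give
$$P(a\ne\theta)\le4\bar e/\gamma+2Ke^{-\gamma^2m_0/8}.$$
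The lemma now follows from (5). □

*Proof of the upper bound in Theorem 1 and of Theorem 2(a):* Take any network of degree at least $m$, with any side information, and let $e_\infty=\limsup e_n$. Fix $\bar e>e_\infty$. By (1), with probability tending to one, $A_n$ has $m$ most recent neighbors that all satisfy $e_j\le\bar e$. Since $B_n$ is independent of the past, Lemma 1 applies conditionally on $B_n$. Rule (2) is at least as accurate as the counting rule. Letting $n\to\infty$ and then $\bar e\downarrow e_\infty$, we obtain
$$\Big(\varepsilon s-\frac1{\varepsilon\gamma}\Big)e_\infty\le\frac{Ke^{-sD_\varepsilon}}{\log(1+\gamma/2)}+\frac K{2\varepsilon}e^{-\gamma^2m_0/8}.$$
Here $s\ge(1-\varepsilon)S-1$, so the coefficient on the left exceeds one for large $S$. Therefore
$$E^+(m,\xi)\le C_\varepsilon\big(e^{-(1-\varepsilon)D_\varepsilon S}+e^{-\gamma^2\varepsilon m/8}\big). \tag{6}$$
Enlarging $C_\varepsilon$ makes (6) valid for all $S$. With $\varepsilon=\gamma/4$ and $m\ge S$, it gives the upper bound in Theorem 1. If $\xi\to0$, then $m/S\to\infty$ and the second term is negligible. Letting $\varepsilon\to0$ gives Theorem 2(a). □

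### 7.2. Networks that preserve herds

Let $U$ be a finite set of *communities*, and let $Q$ be a stochastic matrix on $U$. Generation $t\ge1$ has $L_t$ agents in each community. For $t\ge2$, an agent in community $u$ draws $v$ from $Q(u,\cdot)$ and observes a uniformly chosen $m$-subset of community $v$ in generation $t-1$. Such a network has degree at least $m$.

Generation 1 receives information from a *seed* $\Omega$, which consists of the decisions of finitely many earlier agents or of side information. We require that, given $(\theta,\Omega)$, the decisions in generation 1 be independent, with a common law in each community that does not depend on $L_1$. We also require an event $G$ and a vector $H\in\mathcal A^U$, both determined by $(\theta,\Omega)$, such that on $G$ the law in community $u$ is
$$p_u=(1-\xi)\sum_vQ(u,v)\,\delta_{H_v}+\xi\psi_\theta. \tag{7}$$
We call $H_v$ the herd of community $v$.

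For a law $p$ on $\mathcal A$ and a word $w\in\mathcal A^m$, write $p(w)=\prod_jp(w_j)$, and extend this additively to sets of words. Define
$$p^*(w)=\max_pp(w),\qquad f_{k,v}(w)=\mathbb E[\mathbf 1_G\,p_v(w)\mid\theta=k],$$
$$\rho=\max_kP(G^c\mid\theta=k),\qquad \zeta=\frac{\sigma\xi}{8m}.$$

**Lemma 2** *Suppose that permutation-invariant sets $W_a\subseteq\mathcal A^m$ satisfy:*

*(i) on $G$, $p_v(W_{H_v}^c)\le\zeta/4$ for every $v$;*

*(ii) $f_{a,v}(w)>2\Lambda\,[f_{b,v}(w)+\rho\,p^*(w)]$ for all $v$, all $a\ne b$ and all $w\in W_a$.*

*Then the $L_t$ can be chosen so that $e_n\ge\frac12\min_vP(G,\,H_v\ne\theta)$ for every agent after generation 1.*

*Proof:* Given $\theta$ and the history before generation $t$, the decisions in generation $t$ are independent, with a common law $p_u^t$ in community $u$. This follows by induction. Indeed, an agent that samples community $v$ of generation $t$ assigns to $w$ the likelihood $\mathbb E[p_v^t(w)\mid\theta=k]$, whichever subset it has drawn.

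Let $G_t$ be the event that $G$ holds and $\|p_u^j-p_u\|_\infty\le\zeta$ for all $u$ and all $j\le t$. Thus $G_1=G$. Since $p_u(i)\ge\sigma\xi$, on $G_t$ we have
$$\tfrac78\,p_u(w)\le p_u^t(w)\le\tfrac87\,p_u(w). \tag{8}$$
Fix a small $\kappa>0$. We show by induction that $P(G\setminus G_t\mid\theta)\le\kappa(1-2^{1-t})$.

Suppose that this holds for $t$, and let $w\in W_a$ be sampled from community $v$ of generation $t$. By (8), its likelihood under $a$ is at least $\frac78(f_{a,v}(w)-\kappa)$. Under $b\ne a$, it is at most $\frac87f_{b,v}(w)+\rho p^*(w)+\kappa$. Condition (ii) consists of finitely many strict inequalities. Hence, for $\kappa$ small enough and independent of $t$, the first likelihood exceeds $\Lambda$ times the second. Every prudent agent that sees $w$ therefore decides $a$.

Let $F_v$ be the fraction of $m$-subsets of community $v$ in generation $t$ whose word lies outside $W_{H_v}$. Condition on $\theta$ and the earlier history, and suppose that $G_t$ holds. By (i) and (8), $F_v$ has mean at most $\zeta/2$. Its variance is at most $m^2/L_t$, because two independently chosen subsets intersect with probability at most $m^2/L_t$. Take
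$$L_t\ge\frac{4|U|m^22^t}{\zeta^2\kappa}.$$
By Chebyshev's inequality, all the $F_v$ are at most $\zeta$, except with probability at most $\kappa2^{-t}$. When they are, $G_{t+1}$ holds. This completes the induction.

Finally, a prudent agent that samples $v$ errs with probability at least $(1-\zeta/2)[P(G,H_v\ne\theta)-\kappa]$. Taking $\kappa$ small proves the lemma. □

We record two further tools. First, let $w$ have at least $2m/3$ letters equal to $a$, and let $\xi\le1/2$. Then $q_a(w)\ge2^{-m}(\sigma\xi)^{m/3}$. Consequently, every law $p$ with $p(a)\le\lambda\xi\le1$ satisfies
$$p(w)\le(8\lambda^2\xi/\sigma)^{m/3}\,q_a(w). \tag{9}$$

Second, call an agent *informed* if it observes its own large group of agents that have no neighbors. The decisions of this group are independent with law $\psi_\theta$, and the $\psi_k$ are distinct. We take the group so large that the prudent error of the informed agent is at most $\sigma\xi$ under every hypothesis. The law $\chi_\theta$ of its actual decision then satisfies
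$$\chi_\theta(\theta)\ge1-\xi,\qquad\chi_\theta(i)\ge\sigma\xi\quad\text{for all }i. \tag{10}$$

### 7.3. A single community

**Lemma 3** *Fix $0<\eta\le1/10$ and hypotheses $a_0\ne b_0$, and let $\xi$ be small. For $T>0$, let $W_a$ consist of the words with at least $2m/3$ letters $a$ and with $p^*(w)\le e^Tq_a(w)$. Suppose that the law $(1-\xi)\delta_a+\xi\psi_k$ gives $W_a^c$ probability at most $\zeta/4$ whenever $k=a$ or $(k,a)=(b_0,a_0)$. Then*
$$E(m,\xi)\ge\frac{\xi^2e^{-(1+20\eta)T}}{2K(16\Lambda)^3}.$$

*Proof:* We use one community. Put $\tau=e^{-T}/(16\Lambda)$, and let $N$ be the least integer with $\xi^{(1/2-2\eta)N}\le\tau$. The seed contains $N$ informed agents, and each agent of generation 1 observes exactly these $N$.

Say that $H=a$ if at least $(1/2+\eta)N$ of them decide $a$. By (10), the likelihood ratio of $a$ against any other hypothesis is then at least $(\sigma\xi^{-2\eta}/2)^N>\Lambda$. Hence all prudent agents of generation 1 decide $a$. Let $G$ be the event that $H=\theta$ or $(\theta,H)=(b_0,a_0)$.

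Under every hypothesis, the event $H=\theta$ fails with probability at most $2^N\xi^{(1/2-\eta)N}\le\tau$. For $w\in W_a$ and $b\ne a$, it follows that $f_a(w)\ge q_a(w)/2$ and
$$f_b(w)+\rho p^*(w)\le q_b(w)+2\tau p^*(w)\le q_b(w)+\frac{q_a(w)}{8\Lambda}.$$
With (9) for $\lambda=1$, this proves (ii). Condition (i) holds by assumption.

By (10), $P(H=a_0\mid\theta=b_0)\ge(\sigma\xi)^{(1/2+\eta)N+1}$. For small $\xi$ we have $\sigma\xi\ge\xi^{1+\eta}$. Also,
$$N\le1+\frac{\log(1/\tau)}{(1/2-2\eta)\ell},\qquad\frac{(1+\eta)(1+2\eta)}{1-4\eta}\le1+20\eta .$$
The probability is therefore at least $\xi^2\tau^{1+20\eta}$, and Lemma 2 gives the result. □

To apply the lemma, let $w$ have letter counts $k_i$, with $\sum_{i\ne a}k_i\le C_0S$ for a constant $C_0$. For small $\xi$, at least $2m/3$ of its letters equal $a$. Moreover,
$$\log\frac{p^*(w)}{q_a(w)}=\sum_ih\big(k_i,mq_a(i)\big)=S\sum_{i\ne a}h\big(k_i/S,\psi_a(i)\big)+O(\xi S), \tag{11}$$
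where the term $i=a$ is bounded using $h(x,y)\le(x-y)^2/y$.

*Proof of Theorem 2(b):* Let $(a_0,b_0)$ attain the minimum in $\overline D$, and take $T=(\overline D+\eta)S$. Fix a small $\eta'>0$. Under $(1-\xi)\delta_a+\xi\psi_k$, the Chernoff bound gives $|k_i/S-\psi_k(i)|\le\eta'$ for all $i\ne a$, except with probability $2Ke^{-c(\eta')S}$. Since $S/\log m\to\infty$ and eventually $\xi\ge1/m$, this probability is eventually below $\zeta/4$.

If $k=a$ or $(k,a)=(b_0,a_0)$, then (11) shows that these typical words lie in $W_a$ for small $\eta'$ and $\xi$. Lemma 3 applies, and $\xi^2=e^{-o(S)}$. Let $\eta\to0$. □

### 7.4. The lower bound in Theorem 1

We first treat small $\xi$ with $S\ge1$. The constant $c_0\in(0,1)$ is chosen in Case 1 and does not depend on $\xi$.

**Case 1: $1\le S\le c_0\ell$.** Put $\lambda=2(3e/\sigma)^K$ and $\tau=e^{-C_2S}$, with $C_2$ chosen below. We take $C_2$ large and then $c_0$ small, so that $\xi\le\tau\le1/(8\Lambda)$.

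The seed contains a *source*, whose decision is $g$, and one *founder* for each community $v$, whose decision is $H_v$. The links are as follows.

- The source has no neighbors with probability $\tau$, and is informed otherwise.
- A founder is informed with probability $1/\lambda$, and observes only the source otherwise.
- A step of $Q$ moves to a uniformly chosen community with probability $\lambda\xi/(1-\xi)$, and stays in place otherwise.
- An agent of generation 1 in community $u$ draws $v$ from $Q(u,\cdot)$ and observes only founder $v$.

The source errs with probability at most $2\tau$ under every hypothesis, so a prudent agent that sees only $g$ copies it. A founder then errs with probability at most $3\tau$, and is copied in the same way. Hence (7) holds.

Given $(\theta,g)$, the $H_v$ are independent. Their common law is within total variation distance $\xi$ of
$$\nu=(1-1/\lambda)\delta_g+\delta_\theta/\lambda .$$
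Let $G$ be the event that their empirical distribution $\hat\nu$ is within $2\xi$ of $\nu$. By taking $|U|$ large, we can make $\rho$ as small as we wish, and in particular at most $\xi^{m+1}$.

If $H_v=a$, then for $i\ne a$,
$$p_v(i)=\xi\,[\psi_\theta(i)+\lambda\hat\nu(i)].$$
These probabilities sum to at most $(\lambda+1)\xi$, so $p_v(a)^m\ge\beta$, where $\beta=e^{-2(\lambda+1)S}$. Let $W_a$ consist of the words whose number $d$ of letters other than $a$ is at most
$$d_{\max}=\frac{\ell}{2\log((\lambda+1)/\sigma)} .$$
For $c_0$ small, (4) gives $p_v(W_{H_v}^c)\le\xi^3$. For small $\xi$, this is below $\zeta/4=\sigma\xi^2/(32S)$. Thus (i) holds.

For (ii), fix $w\in W_a$, and let $i$ be its most frequent letter other than $a$. Under $\theta=a$, the event $G\cap\{H_v=a\}$ has probability at least $1/2$. The event $G\cap\{H_v=a,\,g=i\}$ has probability at least $\sigma\tau/(2\lambda)$, and on it $p_v(i)\ge\lambda\xi/2$. The letter $i$ occurs at least $d/K$ times. Therefore
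$$f_{a,v}(w)\ge\tfrac12\beta(\sigma\xi)^d, \tag{12}$$
$$f_{a,v}(w)\ge\frac{\sigma\tau}{2\lambda}\,\beta(\sigma\xi)^d(\lambda/2)^{d/K}=\frac{\sigma\tau}{2\lambda}\,\beta e^d(3\xi)^d. \tag{13}$$

Under $\theta=b\ne a$, divide $G$ into three parts.

- The part with $H_v=g=a$ has probability at most $2\tau$. On it, $p_v(j)\le3\xi$ for every $j\ne a$.
- The part with $H_v=a\ne g$ has probability at most $\xi$.
- On the part with $H_v\ne a$, we have $p_v(w)\le((\lambda+1)\xi)^{m-d}\le\xi((\lambda+1)\xi)^d$, because $m\ge1/\xi$ and $d\le\ell$.

Adding these contributions and $\rho$, we obtain
$$f_{b,v}(w)+\rho p^*(w)\le2\tau(3\xi)^d+3\xi((\lambda+1)\xi)^d. \tag{14}$$
It suffices to show that each term on the right is less than $f_{a,v}(w)/(4\Lambda)$.

For the first term, (13) gives this when $d\ge C_1S$, where $C_1$ does not depend on $\tau$. When $d<C_1S$, it follows from (12) once $C_2$ is large enough. For the second term, $((\lambda+1)/\sigma)^d\le\xi^{-1/2}$, and $\beta\ge\xi^{1/4}$ if $c_0$ is small. Hence (12) suffices for small $\xi$.

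Finally, $P(G,H_v\ne\theta)\ge\sigma\tau/2$. Lemma 2 gives $E(m,\xi)\ge(\sigma/4)e^{-C_2S}$.

**Case 2: $S\ge\max(1,c_0\ell)$.** Here $\xi\ge e^{-S/c_0}$. We can therefore choose a constant $C_0\ge e^2$ with $e^{-C_0S}\le\sigma\xi^2/(32S)=\zeta/4$. By (4), a word drawn from $(1-\xi)\delta_a+\xi\psi_k$ has at most $C_0S$ letters other than $a$, except with probability at most $\zeta/4$. By (11), such a word satisfies $p^*(w)\le e^{C_3S}q_a(w)$ for a constant $C_3$. Lemma 3 with $\eta=1/10$ and $T=C_3S$ gives $E(m,\xi)\ge ce^{-CS}$.

**The remaining cases.** The two cases above cover $S\ge1$ and $\xi<\xi_0$, for some $\xi_0>0$. If $\xi<\xi_0$ and $S<1$, then $E(m,\xi)\ge E(\lceil1/\xi\rceil,\xi)$, which is bounded below by a positive constant.

If $\xi\ge\xi_0$, let each agent observe its $m$ immediate predecessors. A fixed word has probability at least $(\sigma\xi)^m$ under every hypothesis. After that word, the prudent decision is a function of $y_n$ alone. Thus $e_n\ge e_0(\sigma\xi_0)^m$, and $m\le S/\xi_0$. This completes the proof of Theorem 1. □

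### 7.5. Proof of Theorem 2(c)

By part (a), only the lower bound is needed. Under (3), $\psi_k(i)=r_i+\gamma\mathbf 1\{i=k\}$. Label the hypotheses so that $D=h(r+\gamma,r)$ with $r=r_2$.

Fix $\eta>0$, and set $\lambda_2=\gamma+2\eta$ and $\lambda_1=\gamma+\lambda_2/(J-1)$. Here $J\ge2$ is an integer so large that $\lambda_1/(J-1)\le\eta$. Define
$$x=r+\gamma+\frac{\lambda_1}{J-1},\qquad y=r+\lambda_2,\qquad D'=y\log\frac xr-x+r .$$
Then $r<x<y$ and $D'>0$. Moreover, $D'\to D$ as $\eta\to0$. Put
$$\tau_1=\frac{e^{-D'S}}{8\Lambda},\qquad\tau_2=\frac{\tau_1}{4\Lambda J}.$$

Let $U=\{1,\dots,J\}^2$. If $u$ and $v$ differ only in coordinate $j$, set
$$Q(u,v)=\frac{\xi\lambda_j}{(1-\xi)(J-1)},$$
and put the remaining mass on the diagonal. The seed is a vector $H$ with the following law.

- Given $\theta=2$, with probability $\tau_1$, all herds equal 1 except on a uniformly chosen line $\{u_1=\text{const}\}$, where they equal 2.
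- Given $\theta=1$, with probability $\tau_2$, all herds equal 2 except on a uniformly chosen line $\{u_2=\text{const}\}$, where they equal 1.
- In all other cases, every herd equals $\theta$.

An agent of generation 1 in community $u$ has no neighbors. Its side information is $(v,H_v)$, with $v$ drawn independently from $Q(u,\cdot)$. Since $\tau_1,\tau_2\le1/(8\Lambda)$, it decides $H_v$ if it is prudent. Thus (7) always holds, and we may take $\rho=0$.

Let $W_a$ be the set of words with at least $2m/3$ letters $a$, and put $\lambda=1+\lambda_1+\lambda_2$. Always $p_v(H_v)\ge1-\lambda\xi$, so $p_v(W_{H_v}^c)\le2^m(\lambda\xi)^{m/3}$. Condition (i) therefore holds eventually.

For (ii), let $w\in W_a$ and $b\ne a$. We have $f_{a,v}(w)\ge q_a(w)/2$. By (9), the contribution of $\{H_v\ne a\}$ to $f_{b,v}(w)$ is eventually less than $f_{a,v}(w)/(4\Lambda)$. It remains to show that the contribution of $\{H_v=a\}$ is at most $f_{a,v}(w)/(4\Lambda)$. This contribution vanishes unless $\{a,b\}=\{1,2\}$.

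*Suppose that $a=2$ and $b=1$.* Under $\theta=1$, the event $H_v=2$ has probability at most $\tau_2$. On it,
$$p_v(1)=\xi\Big(r_1+\gamma+\frac{\lambda_2}{J-1}\Big)=\xi(r_1+\lambda_1).$$
Under $\theta=2$, community $v$ lies on the exceptional line with probability $\tau_1/J=4\Lambda\tau_2$, and then $p_v(1)=\xi(r_1+\lambda_1)$ as well. In both situations $p_v(i)=\xi r_i$ for $i\ge3$. The two laws coincide, which gives the required bound.

*Suppose that $a=1$ and $b=2$.* Let $F(z)$ be the probability of $w$ under the law with mass $\xi z$ at 2, mass $\xi r_i$ at each $i\ge3$, and the rest at 1. The contribution to be bounded is at most $\tau_1F(x)$, whereas
$$f_{1,v}(w)\ge\max\Big\{\tfrac12F(r),\ \frac{\tau_2}JF(y)\Big\}.$$
Let $k$ be the number of letters 2 in $w$. Let $s$ be $\xi$ times the number of letters 1, so that $2S/3\le s\le S$.

If $k\le sy$, then
$$\log\frac{F(x)}{F(r)}\le k\log\frac xr-s(x-r)\le sD'\le SD',$$
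and hence $4\Lambda\tau_1F(x)\le F(r)/2$. If $k>sy$, then
$$\log\frac{F(y)}{F(x)}=k\log\frac yx-s(y-x)(1+O(\xi))\ge s\,[h(y,x)-O(\xi)].$$
The right side tends to infinity uniformly in $w$. Eventually $F(y)\ge16\Lambda^2J^2F(x)$, that is, $4\Lambda\tau_1F(x)\le(\tau_2/J)F(y)$. This proves (ii).

Lemma 2 now gives $E^+(m,\xi)\ge\tau_1/(4K)$ eventually. Letting $\eta\to0$ completes the proof. □
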